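# Stopping rules and low-degree limits for recursive decoding of Reed–Muller codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Reed–Muller codes of fixed order $r$ and length $n=2^m$. The channel is binary symmetric with crossover probability $(1-h)/2$, or Gaussian with noise power $h^{-2}$, where $h=n^{-\alpha}$. Dumer's recursive algorithm stops at first-order codes and succeeds for $\alpha<2^{-r}$. Stopping at order $s<r$ extends this range to $\alpha<2^{s-r-1}$, with complexity $2^{O(m^s)}$. We prove that for $s\ge\log_2 r$ no estimate of degree $o(m^s)$ in the channel outputs exceeds this exponent: for any larger $\alpha$, its correlation with every information bit vanishes. For smaller $s$ we obtain the limit $r2^{-r-1}$, which is not claimed to be tight. These bounds concern low-degree estimates, not arbitrary algorithms. They follow from a new count in the dual code. If $\log_2r\le s<r$ and $m^{s-1}\ll w\ll m^s$, that code has $n^{(2^{s-r}+o(1))w}$ words of weight at most $w$.

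## 1 Introduction

The Reed–Muller code ${m\brace r}$ consists of the value tables of Boolean polynomials of degree at most $r$ in $m$ variables. Its length, dimension and distance are
$$n=2^m,\qquad k=\sum_{i\le r}\binom mi,\qquad d=2^{m-r}.$$
Separating one variable writes a codeword as $(\mathbf u,\mathbf u+\mathbf v)$, with $\mathbf u\in{m-1\brace r}$ and $\mathbf v\in{m-1\brace r-1}$. Repeated splitting gives paths on the Pascal triangle. A $\mathbf v$-step leads from node $(j,i)$ to $(j-1,i-1)$ and keeps the distance. A $\mathbf u$-step leads to $(j-1,i)$ and halves it.

A recursive decoder carries the received block along these paths and makes decisions only where they end. Dumer [1] observed that the choice of end nodes governs the performance. Let $r$ be fixed and let the crossover probability be $(1-n^{-\alpha})/2$. End nodes of order zero give reliable decoding for $\alpha<2^{-r-1}$, and end nodes of order one give $\alpha<2^{-r}$. Each further order doubles the exponent again, but exhaustive search at a node of order $s$ costs $2^{O(m^s)}$ operations.

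We ask whether anything can be gained between two successive stopping rules. For polynomial estimates of the information bits, and for $s\ge\log_2r$, the answer is no. The exponent stays at $2^{s-r-1}$ until the degree has order $m^s$. At that degree an estimate can have $2^{\Theta(m^{s+1})}$ terms, which is comparable to the cost of the next rule.

The reason lies in the dual code ${m\brace m-r-1}$. We show that for these $s$ and for weights $m^{s-1}\ll w\ll m^s$, the parity checks inherited from the first end node are as numerous, in exponent, as all parity checks together.

Throughout, $1\le s<r$ are fixed, $b=r-s$, and $m\to\infty$. We write $f\ll f'$ for $f=o(f')$.

## 2 Background

For fixed $r$, *majority decoding* reaches the exponent $2^{-r-1}$ [3]. *Recursive decoding* reaches $2^{-r}$ with complexity of order $n\log n$ [1], [2]. For $r=2$ this exponent was obtained earlier in [4], where *maximum likelihood* (ML) decoding was also shown to reach $1/2$ for every fixed order. Later methods include *projection-aggregation decoding* [5], [6] and the *algebraic algorithm* of [7], whose main gain is for growing orders.

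*Low-degree polynomials* are a standard model for studying such gaps between efficient and optimal estimation [8], [9]. We use the method of Schramm and Wein [8] to reduce our question to a counting problem. A bound in this model does not exclude every efficient algorithm; see [10] for a recent counterexample.

The *weight distribution* of Reed–Muller codes is known below $2.5$ times the distance [11]. The general bounds of [12], [13] are designed for much heavier words than those needed here. Let $A_w$ be the number of words of weight $w$ in ${m\brace m-r-1}$. The bias estimate of Ben-Eliezer, Hod and Lovett [14] gives $A_w\le n^{(1-\Omega(1/r))w}$ for $w\ll m^{r-1}$. Huang, Ofek and Reichstein [15] recently obtained word counts for $r=2$. We know of no earlier determination of the exponent for $m\ll w\ll m^{r-1}$.

Our plan has two steps:

1. bound the quality of any low-degree estimate by the numbers $A_w$;
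2. find the exponent of these numbers, adding one Boolean variable at a time.

## 3 Decoding

A uniformly random codeword $\mathbf z$ is transmitted with symbols $\pm1$, and $\mathbf y$ is received. The channel is either BSC$(p)$ with $p=(1-h)/2$, or AWGN$(\sigma^2)$ with $\sigma=1/h$. We take $h=n^{-\alpha}$ with fixed $\alpha>0$.

The *spread* at position $x$ is the difference of the two posterior probabilities. Its absolute value $h_x$ equals $h$ on the BSC and $\tanh(|y_x|/\sigma^2)$ on the Gaussian channel.

### 3.1 Stopping at order $s$

Algorithm $\Psi_s$ recalculates probabilities as in [1]. A $\mathbf v$-step multiplies the spreads of the two halves. Once $\mathbf v$ is found, a $\mathbf u$-step adds their log-likelihoods, with signs corrected by $\mathbf v$. A path ends at the first node of the form $(j,s)$ or $(j,j-1)$, where the most likely codeword is found by exhaustive search.

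The following lemma is a routine extension of [1]. Its proof uses the Bhattacharyya parameter, as in [16].

**Lemma 1** (stopping rule). *Algorithm $\Psi_s$ has complexity $2^{O(m^s)}$. Its block error probability vanishes if $\alpha<2^{s-r-1}$.*

*Proof.* There are at most $k$ end nodes, each of dimension $O(m^s)$. This gives the complexity.

The block error probability is at most the sum of the error probabilities at the end nodes, each computed with the true earlier subblocks. Each node then sees a memoryless symmetric channel. Put $Z=\mathbb E\sqrt{1-h_x^2}=e^{-\tau}$ for this channel. Initially $\tau\ge h^2/2$.

A $\mathbf u$-step doubles $\tau$. Since $\mathbb Eh_x^2\ge1-Z$, Jensen's inequality shows that a $\mathbf v$-step gives a parameter at most $\sqrt{1-(1-Z)^2}$. It therefore replaces $\tau$ by at least $\varphi(\tau)=\min(\tau,\tau^2)/8$.

The function $\varphi$ is increasing, with $\varphi(\tau)\le\tau$ and $\varphi(2\tau)\ge2\varphi(\tau)$. Every path has at most $b$ $\mathbf v$-steps. If it has $a$ $\mathbf u$-steps, its end node has distance $d/2^a$ and $\tau\ge2^{a}(h/4)^{2^{b+1}}$. By the union bound, the block error probability is at most
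$$k\,2^{O(m^s)}\exp\big(-d(h/4)^{2^{b+1}}\big).$$
This vanishes if $\alpha2^{b+1}<1$. ∎

### 3.2 Estimates of low degree

An *information bit* is a function $\chi=(-1)^{\lambda}$, where $\lambda$ is any nonzero linear functional on the binary code. An *estimate of degree $D$* is a sum $P(\mathbf y)$ of square-integrable real functions, each depending on at most $D$ outputs. In particular, every polynomial of degree $D$ in the outputs, spreads or log-likelihoods is such an estimate. Put
$$\operatorname{Corr}_D(\chi)=\sup_P\frac{\mathbb E[P\chi]}{\sqrt{\mathbb EP^2}}.$$
The least mean square error in degree $D$ is $1-\operatorname{Corr}_D(\chi)^2$.

We first show that this model reaches the exponent of $\Psi_s$.

**Lemma 2** (first end node). *Let $s\ge2$ and $\alpha<2^{s-r-1}$. Let $\chi$ be given by the coefficient of $x_1\cdots x_r$. Then $\operatorname{Corr}_D(\chi)\to1$ for some $D=O(m^{s-1})$.*

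*Proof.* Multiply the signs of the outputs over each subcube in the directions $x_1,\dots,x_b$. We obtain a vector $\mathbf y'$ of length $N=n/2^b$. It is a word $\mathbf z'\in{m-b\brace s}$ received over a BSC with spread $h'=\Theta(h^{2^b})$. Thus $Nh'^2\ge n^{3\epsilon}$ for some $\epsilon>0$. The bit $\chi$ is given by the coefficient of $x_{b+1}\cdots x_r$ in $\mathbf z'$.

Take an even $w\sim Km^{s-1}$, where $K$ is a large constant, and put
$$P=\frac12\sum_{\mathbf f\in{m-b\brace s}}\chi(\mathbf f)\left(\frac{\langle\mathbf f,\mathbf y'\rangle}{Nh'}\right)^{w}.$$
This estimate has degree at most $2^bw$. Given $\mathbf z'$, the fraction has mean $\mu_{\mathbf f}=\langle\mathbf f,\mathbf z'\rangle/N$. By Hoeffding's inequality, its deviation from the mean has $L^{2w}$ norm $O(\sqrt{w/(Nh'^2)})\le\zeta:=n^{-\epsilon}$.

The two words $\mathbf f=\pm\mathbf z'$ have $\chi(\mathbf f)=\chi$. Minkowski's inequality now gives
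$$\|P-\chi\|_2\le(1+\zeta)^w-1+\sum_{\mathbf f\ne\pm\mathbf z'}(|\mu_{\mathbf f}|+\zeta)^w .$$
The terms with $|\mu_{\mathbf f}|\le\sqrt\zeta$ contribute at most $2^{O(m^s)}(2\sqrt\zeta)^w$. Every other term is at most $2|\mu_{\mathbf f}|^w$, where $|\mu_{\mathbf f}|\le1-2^{1-s}$.

By the weight bound of [12] (see also [13]), at most $2^{O(jm^{s-1})}$ words have $|\mu_{\mathbf f}|\ge2^{-j}$, uniformly in $j\ge1$. The remaining terms therefore contribute at most
$$2^{O(m^{s-1})}(1-2^{1-s})^w+\sum_{j\ge1}2^{O(jm^{s-1})-jw}.$$
For large $K$ all these contributions vanish. ∎

A set $X\subseteq\mathbb F_2^m$ is a *check of order $r$* if every polynomial of degree at most $r$ sums to zero on $X$. Thus $A_w$ counts the checks of size $w$. A nonempty check has at least $2^{r+1}$ points. Two sets have the same *syndrome* if their symmetric difference is a check.

Let $\nu=\mathbb E[h_x^2/(1-h_x^2)]$. This equals $h^2/(1-h^2)$ on the BSC and $(e^{4h^2}-1)/4$ on the Gaussian channel. In both cases $\nu\sim h^2$.

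**Lemma 3** (reduction to checks). *Suppose that $a\ge1$ and $A_w\le a^w$ for all $w\le2D$. Then every information bit satisfies*
$$\operatorname{Corr}_D(\chi)^2\le\sum_{w=1}^D(3aD^2\nu)^w .$$

*Proof.* Let $B_w$ be the largest number of $w$-sets with a common syndrome. A pair $S,S'$ of such sets is determined by the check $S\triangle S'$, its subset $S\setminus S'$, and the set $S\cap S'$, whose syndrome is then known. Hence
$$B_w^2\le B_w+\sum_{j=1}^w4^jA_{2j}B_{w-j}.$$
Starting from $B_0=1$, induction gives $B_w\le1+\sqrt w\,(2a)^w\le(3a)^w$ for $w\le D$.

Write $z^S=\prod_{x\in S}z_x$. Let $\mathcal F$ be the family of sets $S$ with $|S|\le D$ for which $z^S=\chi$ on the whole code. These sets are nonempty and have a common syndrome.

Condition on the magnitudes $|y_x|$. Then $\operatorname{sign}y_x=z_xe_x$, where the signs $e_x$ have means $h_x$ and are independent of each other and of $\mathbf z$. We can write $P=\sum_{|S|\le D}p_Sz^Se^S$. Averaging $P\chi$ over $\mathbf z$ gives $\bar P=\sum_{S\in\mathcal F}p_Se^S$. Expand $\bar P$ in the orthogonal products $\prod_{x\in T}(e_x-h_x)$, and keep only $T\in\mathcal F$. Conditionally on the magnitudes,
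$$\mathbb EP^2\ge\mathbb E\bar P^2\ge\sum_{T\in\mathcal F}q_T^2\prod_{x\in T}(1-h_x^2),\qquad q_T=\sum_{S\in\mathcal F,\ S\supseteq T}p_S\prod_{x\in S\setminus T}h_x .$$

Define numbers $\kappa_T$ by requiring $\sum_{T\in\mathcal F,\,T\subseteq S}\kappa_T=1$ for all $S\in\mathcal F$. Then $\kappa_T$ is a signed count of chains in $\mathcal F$ that end at $T$, so $|\kappa_T|\le D^{|T|}$. The conditional mean of $P\chi$ is
$$\sum_{S\in\mathcal F}p_S\prod_{x\in S}h_x=\sum_{T\in\mathcal F}\kappa_Tq_T\prod_{x\in T}h_x .$$
Apply the Cauchy–Schwarz inequality over $T$ and over the magnitudes. It gives $\operatorname{Corr}_D(\chi)^2\le\sum_{T\in\mathcal F}\kappa_T^2\nu^{|T|}$. The bounds on $B_w$ and $\kappa_T$ complete the proof. ∎

*Qualitative analysis.* If $A_w$ behaves like $n^{\beta w}$, Lemma 3 places the limit at $\alpha=\beta/2$. There are two natural families of checks. A check of the first end node can be multiplied by the cube $\mathbb F_2^b$. For $w\gg m^{s-1}$ this leaves about one free point for every $2^b$ points. We can also take a union of many small checks placed independently. The next section shows that the larger of these two families determines $\beta$.

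## 4 Counting the checks

The *rank* of a nonempty set $X$ is one plus the dimension of its affine hull. Let $\gamma_r$ be the supremum of $\operatorname{rank}X/|X|$ over nonempty checks of order $r$ in any number of variables. Put
$$\beta=\max(2^{s-r},\gamma_r).\tag{1}$$

Let $F$ be the algebraic closure of $\mathbb F_2$. Vectors are multiplied componentwise. For subspaces $U,V$, the product $UV$ is the span of all $uv$, and $U^0=\langle\mathbf 1\rangle$.

### 4.1 The rank of a check

We will use the following classical fact three times.

**Lemma 4** (maximal rank). *Let $M(y)$ be a matrix with polynomial entries. Suppose its rank on a variety $Y$ is maximal at $y$. Then the derivative of $M$ along any tangent vector to $Y$ at $y$ maps $\ker M(y)$ into $\operatorname{im}M(y)$.*

*Proof.* Choose bases in which $M(y)=\operatorname{diag}(I_\rho,0)$. All minors of order $\rho+1$ vanish on $Y$, so their derivatives along the tangent vector vanish. These derivatives include every entry of the lower right block of the derivative of $M$. ∎

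We also need Kneser's theorem for codes [17, Lemma 2.7 and Theorem 3.3]. The stabilizer $\operatorname{St}(V)=\{v:vV\subseteq V\}$ of a subspace $V\subseteq F^w$ is spanned by the indicators of the blocks of a partition. Any two nonzero subspaces satisfy
$$\dim UV\ge\dim U+\dim V-\dim\operatorname{St}(UV).\tag{2}$$

**Lemma 5** (rank). *For $r\ge2$,*
$$(r+2)2^{-r-1}\le\gamma_r\le r2^{-r}.$$
*Also $\gamma_{r-i}\le2^i\gamma_r$ for $0\le i<r$.*

*Proof.* A flat of dimension $r+1$ gives the lower bound. If $X$ is a check of order $r-i$, then $X\times\mathbb F_2^i$ is a check of order $r$. This gives the last claim.

Now let $X$ be a check of order $r$ and size $w$. Let $U\subseteq F^w$ be the span of the affine functions on $X$. Then $\dim U=\operatorname{rank}X$ and $U^r\perp\mathbf 1$. Componentwise squaring maps $U$ onto itself. For $c\in U$ put
$$W_J=U+cU+\dots+c^{J-1}U,\qquad f(J)=\dim W_J .$$
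Choose $c$ with distinct entries so that all $f(J)$ with $J\le2^r$ are maximal. This is possible because these are finitely many nonempty open conditions.

If $j$ has $i$ ones in binary, then $c^j\in U^i$. Therefore $W_{2^r-1}\perp\mathbf 1$. For the same reason $W_{2^{r-2}}$ is self-orthogonal, so $f(2^{r-2})\le w/2$.

Let $J\le2^{r-3}$ be a power of two. The space $V=\sum_{j<J}c^{2j}U$ consists of the squares of the vectors in $W_J$, so it has dimension $f(J)$. Put $K=\{v\in V:cv\in V\}$. Then $\mathbf 1\in K$. Since $W_{2J}=V+cV$,
$$\dim K=2f(J)-f(2J).\tag{3}$$

For $v\in K$, write $v=\sum_{j<J}c^{2j}u_{2j+1}$ and $cv=\sum_{j<J}c^{2j}u_{2j}$. The tuple $(u_j)$ lies in the kernel of the map $(u_j)\mapsto\sum_{j<2J}c^ju_j$. The derivative of this map with respect to $c$, in a direction $u\in U$, sends the tuple to $uv$. By Lemma 4, $KU\subseteq W_{2J}$. Hence $KW_a\subseteq W_{a+2J-1}$ for all $a\ge1$.

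Put $\ell=2^{r-1}/J$, $R=\langle\mathbf 1,c,\dots,c^{\ell-2}\rangle$, and $\Pi=RK^\ell$. Since $R\subseteq W_{\ell-1}$, we have $\Pi\subseteq W_{2^r-1}$. Thus $\Pi$ is orthogonal to $\mathbf 1$, and therefore to $\Sigma=\operatorname{St}(\Pi)$.

Since $R\subseteq\Pi$, the restriction of $R$ to a block of $\Sigma$ is not the full space. The entries of $c$ are distinct, so every block has at least $\ell$ points. Hence $\dim\Sigma R=(\ell-1)\dim\Sigma$.

Apply (2) $\ell$ times to $\Pi=(\Sigma R)K^\ell$. The stabilizer of each partial product lies in $\Sigma$, so
$$w-\dim\Sigma\ \ge\ \dim\Pi\ \ge\ (\ell-1)\dim\Sigma+\ell(\dim K-\dim\Sigma).$$
Thus $\dim K\le w/\ell$, and (3) becomes
$$\frac{f(J)}J-\frac{f(2J)}{2J}\le\frac w{2^r}.$$
Summing over the $r-2$ values of $J$ gives $f(1)\le(r-2)w/2^r+w/2^{r-1}=rw/2^r$. ∎

### 4.2 Multilinear forms

Given $g\in F^w$ and subspaces $U_1,\dots,U_t\subseteq F^w$, consider the form of order $t$
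$$\Phi_g(u_1,\dots,u_t)=\sum_{x=1}^wg(x)u_1(x)\cdots u_t(x).\tag{4}$$
Its *geometric rank* GR [18] is the codimension in $U_1\times\dots\times U_{t-1}$ of the variety
$$\{(u_1,\dots,u_{t-1}):\ \Phi_g(u_1,\dots,u_{t-1},\cdot)=0\}.\tag{5}$$
Its *slice rank* SR is the least total codimension of subspaces $U_i'\subseteq U_i$ on whose product it vanishes.

For $t=3$ the two ranks agree up to a constant factor [19]. For general forms of order four they do not, as a product of two bilinear forms shows. The next lemma uses the fact that (4) has only $w$ terms.

**Lemma 6** (two ranks). *For every $t\ge2$ and $\delta>0$ there is $\epsilon=\epsilon(t,\delta)>0$ such that any form (4) with $\mathrm{GR}\le\epsilon w$ has $\mathrm{SR}\le\delta w$.*

*Proof.* For $t=2$ both ranks equal the matrix rank. Let $t\ge3$. Fix an integer $N$ and a number $\delta'>0$, and let $\epsilon\le\epsilon(t-1,\delta')$.

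Take an irreducible component of (5) of maximal dimension. Let $Y$ be the closure of its projection to $U_1$. Then $Y$ has codimension at most $\epsilon w$. By the theorem on dimensions of fibers, $\Phi_g(y,\cdot)=\Phi_{gy}$ has $\mathrm{GR}\le\epsilon w$ for all $y$ in a dense open subset of $Y$. By induction, these forms have $\mathrm{SR}\le\delta'w$.

Choose $y_1,\dots,y_N$ successively in this subset. Put $V_0=0$ and $V_a=V_{a-1}+y_aU_2$, where $y_a$ maximizes over $Y$ the rank of the map
$$U_2\to F^w/V_{a-1},\qquad u\mapsto yu .$$
For some $a\le N$ this rank is at most $w/N$. Let $K$ be the kernel of this map at $y_a$, and let $T\subseteq U_1$ be the tangent space to $Y$ at $y_a$. Their codimensions are at most $w/N$ and $\epsilon w$. By Lemma 4, $TK\subseteq V_a$.

The forms $\Phi_{gy_1},\dots,\Phi_{gy_a}$ vanish on a common product $U_2'\times\dots\times U_t'$ of total codimension at most $N\delta'w$. The space $V'=\sum_{j\le a}y_jU_2'$ has codimension at most $\rho=N^2\delta'w$ in $V_a$, and it is orthogonal to $gU_3'\cdots U_t'$. Consequently, on $T\times K\times U_3'\times\dots\times U_t'$, the forms $\Phi_g(u_1,u_2,\cdot)$ span a space of dimension at most $\rho$.

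Repeat this construction with $U_3$ in place of $U_2$, and intersect the two products. We obtain subspaces $E_1,\dots,E_t$ of total codimension at most $2(\epsilon+1/N+N\delta')w$. On their product, fixing $(u_1,u_2)$ yields forms in a space of dimension at most $\rho$. The same holds for $(u_1,u_3)$.

Now work on this product. Choose $y\in E_1$ to maximize the rank of $u_2\mapsto\Phi_g(y,u_2,\cdot)$, and let $K_2$ be the kernel. Let $K_3$ be the kernel of $u_3\mapsto\Phi_g(y,\cdot,u_3,\cdot)$. Both kernels have codimension at most $\rho$.

For $u_1\in E_1$ and $u_2\in K_2$, Lemma 4 gives $u_2'\in E_2$ with
$$\Phi_g(u_1,u_2,\cdot)=\Phi_g(y,u_2',\cdot).$$
The right side vanishes whenever $u_3\in K_3$. Thus
$$\mathrm{SR}\le2(\epsilon+1/N+N\delta'+N^2\delta')w .$$
It remains to choose $N$, then $\delta'$, and then $\epsilon$. ∎

For a binary code $U$ and a binary vector $g$, we compute both ranks with all $U_i=U\otimes F$. By Derksen [20, Theorem 2.5, Corollary 3.7 and Proposition 4.9], the slice rank over $\mathbb F_2$ is at most $t/2$ times the slice rank over $F$. Intersecting $t$ binary subspaces, we see that under the hypothesis of Lemma 6 the form vanishes on a *binary* subcode of codimension at most $t\delta w/2$.

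A code *separates* two positions if some word takes different values on them. The next lemma is where the two terms of (1) arise.

**Lemma 7** (large codes). *For every $\eta>0$ there is $\theta=\theta(r,\eta)>0$ with the following property. Let $C$ and $U$ be binary codes of length $w$. Suppose that $C$ contains $\mathbf 1$ and separates all positions, and that $\dim U\ge(\beta+\eta)w$. Then there are $0\le i<b$ and $g\in C^i$ such that the form $\Phi_g$ of order $r-i$ on $U$ has $\mathrm{GR}>\theta w$.*

*Proof.* Suppose the contrary, and let $0<\epsilon<1$. If $\theta$ is small enough, each of these forms vanishes on a binary subcode $U_g$ of codimension at most $\epsilon^2w$. We derive a contradiction when $\epsilon$ is small in terms of $r$ and $\eta$.

Choose a subcode $V\subseteq U$ that maximizes $\dim V-(\beta+\eta/2)|\operatorname{supp}V|$, and let $S$ be its support. Compare $V$ with $U$, and with its own subcode that vanishes on a set $A$. This gives
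$$\dim V\ge\beta|S|+\eta w/2,\qquad \dim V|_A\ge(\beta+\eta/2)|A|\quad\text{for all }A\subseteq S.\tag{6}$$

Any subcode $V'\subseteq V$ divides $S$ into *classes* of positions that it does not separate. Let $N(V')$ be their number. Choose $V'$ to minimize
$$N(V')+\epsilon^{-1}(\dim V-\dim V').$$
Then $\dim V-\dim V'\le\epsilon w$. Let $N_i$ count the classes of $V'$ whose size lies in $[2^i,2^{i+1})$.

Fix $i<b$. A class counted by $N_i$ is too small to be a check of order $i$. Since $C$ separates all positions, half of the words of $C^i$ have odd sum on this class. Hence some $g\in C^i$ has odd sum on at least $N_i/2$ classes. Let $\mathcal O$ be the family of all classes of $V'$ on which $g$ has odd sum, and let $A$ be their union.

Put $V''=V'\cap U_g$, and define $\mathcal O''$ for $V''$ in the same way. The choice of $V'$ gives $N(V'')\ge N(V')-\epsilon w$. So at most $2\epsilon w$ classes of $V'$ are merged, and they form at most $\epsilon w$ classes of $V''$. Therefore
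$$|\mathcal O\setminus\mathcal O''|\le2\epsilon w,\qquad|\mathcal O''\setminus\mathcal O|\le\epsilon w .$$

A basis of $V''$ maps the classes in $\mathcal O''$ to a set $X$ of distinct binary points. Since $\Phi_g$ vanishes on $V''$ and $u^2=u$, every monomial of degree $1,\dots,r-i$ sums to zero on $X$. Adding or removing the origin, if necessary, turns $X$ into a check of order $r-i$. It follows that the linear span of $X$ has dimension at most $\gamma_{r-i}|X|$. (If the origin is added, the rank of the check exceeds this dimension by one, and $\gamma_{r-i}\le1$.)

This dimension is that of $V''$ restricted to the classes in $\mathcal O''$. By Lemma 5, $\gamma_{r-i}\le2^i\beta$. Returning to $V$ and $\mathcal O$, we obtain
$$\dim V|_A\le2^i\beta|\mathcal O|+5\epsilon w\le\beta|A|+2^i\sum_{j<i}N_j+5\epsilon w .$$
Together with (6), this gives
$$N_i\le2|A|\le\frac4\eta\Big(2^i\sum_{j<i}N_j+5\epsilon w\Big).$$
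By induction, $N_i=O(\epsilon w)$ for all $i<b$, with constants depending only on $r$ and $\eta$. All other classes have at least $2^b$ points. Hence
$$\dim V\le N(V')+\epsilon w\le2^{-b}|S|+O(\epsilon w).$$
For small $\epsilon$ this contradicts (6). ∎

We next show that a form of large geometric rank rarely vanishes on random words. The Frobenius powers are used as in Roth's tensor codes [21]. This is the step that restricts the weight to order $m^s$.

**Lemma 8** (random words). *Let $\Phi_g$ be a binary form of order $t$, $s<t\le r$, on a code $U$ of length $w$, with $\mathrm{GR}=G\ge1$. Let $\ell$ be large in terms of $r$, and let $\lfloor\ell/2\rfloor^s\ge w$. Draw $t$ groups of $\ell$ independent uniform words of $U$. The probability that $\Phi_g$ vanishes for every choice of one word from each group is at most $2^{-\ell G/4}$.*

*Proof.* Put $q=2^\ell$ and $e=\lfloor\ell/2\rfloor$. Using a basis of $\mathbb F_q$, combine the words of group $a$ into one uniform vector $v_a\in U\otimes\mathbb F_q$. Each power $v_a^{2^i}$ is an $\mathbb F_q$-linear combination of the same words. So the event implies
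$$\Phi_g\big(v_1^{2^{i_1}},\dots,v_{t-1}^{2^{i_{t-1}}},v_t\big)=0\quad\text{for all }I=(i_1,\dots,i_{t-1})\in\{0,\dots,e-1\}^{t-1}.$$
Express these equations by additive characters and average over $v_t$. Their probability equals the probability that $(v_1,\dots,v_{t-1})$ lies in the variety
$$Z_\lambda:\qquad\sum_I\lambda_I\,\Phi_g\big(v_1^{2^{i_1}},\dots,v_{t-1}^{2^{i_{t-1}}},\cdot\big)=0,$$
where the $\lambda_I\in\mathbb F_q$ are independent and uniform. The case $\lambda=0$ has probability $q^{-e^{t-1}}\le q^{-w}\le q^{-G}$.

Let $\lambda\ne0$. Use coordinates in a binary basis of $U$, and give the coordinates of $v_a$ weight $q^a$. The terms with different $I$ then have different weighted degrees. So the initial ideal of the system contains the equations of the single heaviest term with $\lambda_I\ne0$. These equations define the preimage of (5) under a finite bijective map, which has codimension $G$. Passing to an initial ideal with positive weights preserves dimension. Hence $Z_\lambda$ has codimension at least $G$.

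The equations of $Z_\lambda$ have degree at most $\Delta=r2^e\le q^{2/3}$. Take $G$ general linear combinations of them. They define a variety of codimension at least $G$ that contains $Z_\lambda$. By Bézout's inequality, its components have total degree at most $\Delta^G$. An affine variety of dimension $j$ and degree $\Delta'$ has at most $\Delta'q^j$ points over $\mathbb F_q$. Thus $Z_\lambda$ contains at most a fraction $(\Delta/q)^G\le q^{-G/3}$ of all points.

The total probability is at most $q^{-G}+q^{-G/3}\le q^{-G/4}$. ∎

### 4.3 Adding one variable at a time

**Lemma 9** (upper bound). *For every $0<\eta<1$ there is $\delta>0$ such that, for large $m$,*
$$A_w\le n^{(\beta+4\eta)w}\qquad\text{for all }w\le\delta m^s .$$

*Proof.* Take $\theta\le1$ from Lemma 7 and put
$$\epsilon=\frac{\theta\eta^2}{4r^3},\quad \ell=\lfloor\epsilon m\rfloor,\quad L=r\ell,\quad\delta=(\epsilon/3)^s,\quad m_0=\lceil2s\log_2m\rceil .$$
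We may assume that $w\ge1$ and $A_w>0$. For $i\ge m_0$, let $\mathcal M_i$ be the set of binary $w\times i$ matrices whose rows form a check of order $r$ and are already distinct in the first $m_0$ columns.

After a random invertible linear change of variables, the first $m_0$ coordinates distinguish the points of a given $w$-set with probability at least $1/2$. Such changes preserve checks. Hence $A_w\le2|\mathcal M_m|$.

Fix $i$ with $m_0+\eta m\le i\le m$. Choose a uniform matrix in $\mathcal M_i$, with columns $c_1,\dots,c_i$. The columns after the first $m_0$ are exchangeable. Put
$$C_j=\langle\mathbf 1,c_1,\dots,c_j\rangle,\qquad U_j=(C_j^{r-1})^\perp,\qquad a_j=\mathbb E\dim U_j .$$
The numbers $a_j$ are nonincreasing, and every column after $c_j$ lies in $U_j$.

Given the other columns, $c_i$ is uniform on $U_{i-1}$. Its conditional entropy is therefore $a_{i-1}$, and
$$\log_2|\mathcal M_i|\le\log_2|\mathcal M_{i-1}|+a_{i-1}.\tag{7}$$

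We claim that $a_j$ changes slowly. Choose a basis of $C_i^{r-1}$ consisting of at most $w$ monomials in the columns. Delete $L$ random columns among the last $i-m_0$. Each monomial is lost with probability at most $rL/(\eta m)$. By exchangeability,
$$a_{i-L}-a_{i-1}\le a_{i-L}-a_i\le\frac{rLw}{\eta m}.\tag{8}$$

Let $H$ be the entropy of the last $L$ columns given the earlier ones. Each of these columns has entropy $a_{i-1}$ given all other columns. The chain rule gives $H\ge La_{i-1}$.

On the other hand, the last $L$ columns lie in $U_{i-L}$. Let $\pi$ be the probability that $\dim U_{i-L}\ge(\beta+\eta)w$. On this event, apply Lemma 7 to $C_{i-L}$ and $U_{i-L}$. It gives a form $\Phi_g$ of some order $t>s$, with $g\in C_{i-L}^{r-t}$ and $\mathrm{GR}>\theta w$. This form must vanish on the last $L$ columns, since the rows form a check of order $r$. By Lemma 8, at most a fraction $2^{-\ell\theta w/4}$ of the $L$-tuples from $U_{i-L}$ have this property. Therefore
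$$La_{i-1}\le H\le La_{i-L}-\pi\ell\theta w/4 .$$

Comparing this with (8), we find $\pi\le4r^3\ell/(\theta\eta m)\le\eta$. Hence $a_{i-1}\le a_{i-L}\le(\beta+2\eta)w$.

Now sum (7) over $i$, and allow $w$ bits for each earlier column. This gives
$$\log_2A_w\le1+(m_0+\eta m)w+(\beta+2\eta)wm\le(\beta+4\eta)wm .\qquad∎$$

**Lemma 10** (lower bound). *If $m^{s-1}\ll w\le m^s$, then $\sum_{j\le w}A_j\ge n^{(\beta-o(1))w}$.*

*Proof.* Fix a check $X$ of order $r$, size $w_0$ and rank $k_0$. There are $n^{k_0}$ affine maps from its affine hull to $\mathbb F_2^m$. For large $m$, at least half of them are injective and send $X$ outside any given set of at most $w$ points. Choose $\lfloor w/w_0\rfloor$ such maps successively, with disjoint images of $X$. The union of these images is a check, and it arises at most $w!=n^{o(w)}$ times. This gives the exponent $k_0/w_0$. Taking the supremum over $X$ gives $\gamma_r$.

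Next let $A_i'$ count the checks of size $i$ of the end node ${m-b\brace s}$. This code has length $N=n/2^b$ and dimension $k'=O(m^s)=o(wm)$. Put $j=\lfloor w/2^{b+1}\rfloor$, and count ordered pairs of $j$-sets with equal syndromes. Since $A_{2i}'\le N^{2i}$,
$$\binom Nj^2 2^{-k'}\le\sum_{i\le j}A_{2i}'4^iN^{j-i}\le(4N)^j\sum_{i\le j}\sqrt{A_{2i}'} .$$
So $A_{2i}'\ge N^{2j(1-o(1))}$ for some $i\le j$. Multiplying these checks by $\mathbb F_2^b$ gives distinct checks of order $r$ and size at most $w$. This gives the exponent $2^{-b}$. ∎

## 5 Summary of results

We begin with the weight distribution. By (1) and Lemma 5, $\beta=2^{s-r}$ if $2^s\ge r$, and $\beta\le r2^{-r}$ otherwise.

**Theorem 11.** *Fix $1\le s<r$, and let $m^{s-1}\ll w\ll m^s$. The number of words of weight at most $w$ in the code ${m\brace m-r-1}$ is $n^{(\beta+o(1))w}$. In particular, for $2^s\ge r$ it is*
$$n^{(2^{s-r}+o(1))w}.$$

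*Proof.* Combine Lemmas 9 and 10. ∎

We now turn to decoding, on either the BSC or the Gaussian channel with $h=n^{-\alpha}$.

**Theorem 12.** *Fix $1\le s<r$ and $\alpha>\beta/2$; it suffices that $\alpha>\max(2^s,r)\,2^{-r-1}$. There is $\delta>0$ such that, for large $m$ and $D\le\delta m^s$, every information bit of ${m\brace r}$ satisfies*
$$\operatorname{Corr}_D(\chi)\le n^{-\delta}.$$

*Proof.* Choose $0<\eta<1$ with $\beta+4\eta<2\alpha$. By Lemma 9, for small $\delta$ we may apply Lemma 3 with $a=n^{\beta+4\eta}$. The ratio of the resulting geometric series is $3aD^2\nu\le n^{\beta+4\eta-2\alpha+o(1)}$. Decreasing $\delta$ if necessary gives the claim. ∎

Together with Lemmas 1 and 2, this identifies the threshold exponent.

**Corollary 13.** *Fix $2\le s<r$ with $2^s\ge r$, and let $m^{s-1}\ll D\ll m^s$.*

1. *If $\alpha<2^{s-r-1}$, then $\Psi_s$ recovers the codeword with probability tending to one, and some information bit has $\operatorname{Corr}_D\to1$.*
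2. *If $\alpha>2^{s-r-1}$, then $\operatorname{Corr}_D\to0$ uniformly over all information bits.*

## 6 Comparison

Table 1 sets the exponents reached by the stopping rules against the limits of Theorem 12.

**Table 1.** Exponents $\alpha$ for codes ${m\brace r}$ of fixed order $r\ge2$.

| End nodes | Complexity | Exponent reached | Degree of estimates | Limit on exponent |
|---|---|---|---|---|
| order $1$ [1] | $O(n\log n)$ | $2^{-r}$ | $o(m)$ | $r2^{-r-1}$ |
| order $s$, $1<s<\log_2r$ | $2^{O(m^s)}$ | $2^{s-r-1}$ | $o(m^s)$ | $r2^{-r-1}$ |
| order $s$, $\log_2r\le s<r$ | $2^{O(m^s)}$ | $2^{s-r-1}$ | $o(m^s)$ | $2^{s-r-1}$ |
| no splitting (ML) [4] | $2^{O(m^r)}$ | $1/2$ | – | – |

The first row shows that estimates of degree $o(m)$ can improve the exponent of [1] by a factor of at most $r/2$. For $r=2$ they cannot improve it at all.

The third row always includes $s=r-1$. Thus no estimate of degree $o(m^{r-1})$ passes $1/4$, which is half of the ML exponent. For example, for $r=4$ the threshold is $1/8$ throughout $m\ll D\ll m^2$, and $1/4$ throughout $m^2\ll D\ll m^3$.

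For the weight distribution, Theorem 11 replaces the upper bound $1-\Omega(1/r)$ obtained from [14] by the exact exponent $\beta$. That approach uses the inequality $w!A_w\le n^w\,\mathbb E\operatorname{bias}(f)^w$ for a random polynomial $f$ of degree at most $r$. For even $w$ this moment is at least $n^{-w/2}$. So the inequality cannot give an exponent below $1/2$, whereas $\beta<1/2$ whenever $s\le r-2$.

## 7 Concluding remarks

The gain of [1] over majority decoding came from moving the end nodes by one order. From order $\log_2r$ on, the same move accounts for every gain in exponent that is available to low-degree estimates. Soft decisions do not change these exponents, in agreement with the constant gain in noise power found in [1].

The results have three limitations. First, Theorem 12 bounds the correlation of low-degree estimates, and is not a lower bound on the running time of arbitrary decoders. Second, for $2^s<r$ our two decoding bounds do not meet, and we determine $\gamma_r$ only within a factor of two. Some restriction on $s$ is necessary in the explicit count of Theorem 11, since Lemma 5 gives $\beta>2^{s-r}$ when $2^{s+1}<r+2$. Third, we do not describe how the exponent passes from one value to the next when the weight or degree has exact order $m^s$.
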